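\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\FA}{\mathsf{A}}
\newcommand{\call}{\mathit{call}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\stay}{\mathit{stay}}
\newcommand{\up}{\mathit{up}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\prv}{{\ominus}}
\newcommand{\until}{\mathbin{\mathbf{U}}}
\newcommand{\since}{\mathbin{\mathbf{S}}}
\newcommand{\some}{\mathsf{some}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Diff}{\mathit{Diff}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\one}{\mathit{one}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\tuple}[1]{\langle #1\rangle}
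\newcommand{\head}[1]{\medskip\noindent\textsf{#1}:}

\title{Branching-Time Synthesis from Recursive-Components Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthesis from a library asks for a system that meets a specification and is assembled from given components. For components that pass control by calls and returns, Lustig and Vardi showed that the problem is 2EXPTIME-complete for NWTL, a linear-time logic of nested words. An NWTL specification constrains each computation separately, and cannot require that some continuation remain possible.

We solve the problem for NWTL$^*$, the extension of NWTL with freely nested path quantifiers. If a quantified path starts at the current configuration, as in CTL$^*$, the problem remains 2EXPTIME-complete. This holds even for alternating parity automata on nested trees that use such formulas as tests. If a quantified path keeps its past, the problem is 2EXPTIME-complete for quantifier depth one, 3EXPTIME-complete for depth two, and 4EXPTIME-complete for every larger depth and for the full logic. The lower bounds hold for fixed libraries.
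\end{abstract}

\section{Introduction}
Programmers seldom build a system out of single instructions. They build it out of procedures and services that others have written, and much of their work lies in deciding which of these should invoke which. Classical temporal synthesis \cite{PR89} leaves this out, since it is free to choose every transition of the system it constructs. In synthesis from libraries, introduced by Lustig and Vardi \cite{LV09}, the synthesizer may only connect copies of given components.

In \cite{LV11}, Lustig and Vardi studied components that pass control by calls and returns. A component is a finite transducer. A composition consists of any finite number of copies of components, and determines which copy answers each call. Its computations are nested words, in which calls are linked to their returns. Specifications are written in the nested-words temporal logic NWTL \cite{AABEIL08}, which can follow these links. The main theorem of \cite{LV11} is that realizability and synthesis in this setting are 2EXPTIME-complete.

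Later work enriched the components. De Crescenzo and La Torre \cite{DL16} allowed components with internal choices for the synthesizer to resolve, and De Crescenzo, La Torre and Velner \cite{DLV17} solved modular games with visibly pushdown and NWTL objectives. In both cases the specifications are linear-time. Branching-time synthesis from libraries was studied by Aminof, Mogavero and Murano \cite{AMM14} for hierarchical systems, which have no recursion. Salvati and Walukiewicz \cite{SW13} proved decidability for higher-order modules and monadic second-order properties of the generated tree. That logic has no relation linking calls to returns, and adding one makes even model checking undecidable \cite{ACM06}. Branching-time formalisms that do see the links have been studied for model checking \cite{ACM06,GMN18,NT18}. We know of no synthesis result for recursive libraries that covers them.

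Natural requirements need both features. Consider a store that calls a payment service. We may want to say that, at any moment, the customer \emph{can} still make the open call return without being charged. This speaks of the return of a particular call, and also of the existence of a continuation.

In this paper we add path quantifiers to NWTL, and call the result NWTL$^*$. As NWTL looks backward as well as forward, there are two ways to read a quantifier. Under the \emph{local} semantics the quantified path starts at the current configuration. Under the \emph{memoryful} semantics it includes the history that led there, so a formula can compare a possible return with the call that was actually made. For CTL$^*$, keeping the history does not change the complexity of satisfiability \cite{KV06,Boz08}. In our setting it makes a large difference.

There are two difficulties. First, a path that starts inside a call may return from it, so the truth of a formula depends on the callers as well as on the callees. We handle this by extending the summary construction of \cite{LV11} to a two-way automaton that can be started anywhere. Second, many histories lead to the same call stack. Memoryful formulas distinguish among them, while a composition must treat them alike. Information about the past cannot be computed in advance either, since it involves inner quantifiers, which in turn involve the future. We record the past on a hidden part of the call stack, and show that one such record serves all levels of quantification at once. This avoids paying an exponential per level.

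We prove that under the local semantics the problem is 2EXPTIME-complete (Theorem~\ref{thm:local}). The theorem of \cite{LV11} is the case of a single outermost universal quantifier, so we obtain a strictly more expressive logic in the same complexity class. The bound survives the addition of fixpoints, in the form of alternating automata on nested trees (Theorem~\ref{thm:nta}). Under the memoryful semantics we determine the complexity at every quantifier depth (Theorem~\ref{thm:mem}). It rises from 2EXPTIME at depth one to 3EXPTIME at depth two and 4EXPTIME at depth three, and then rises no further.

\section{Preliminaries}

\noindent\textsf{Nested words, NWTL and NWBA}:
A \emph{nested word} is a finite or infinite word in which each position is a call, a return, or internal. Positions are numbered from $0$, and calls and returns are matched like parentheses. A call without a match is \emph{pending}, and a return without one is \emph{unmatched}. A finite word with neither is \emph{well matched}. The \emph{summary path} from position $i$ to position $j\ge i$ jumps from a call to its matching return whenever that return is at most $j$, and otherwise moves to the next position.

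NWTL formulas are built from propositions (sets of letters), $\top$, $\call$ and $\ret$, using Boolean connectives and the following operators. The operators $\nxt$ and $\prv$ refer to the next and previous positions, and $\nxt_\mu$ and $\prv_\mu$ to the matching return and the matching call. Each is false if there is no such position. The formula $\psi\until\chi$ holds at $i$ if $\chi$ holds at some $j\ge i$ and $\psi$ holds at all positions before $j$ on the summary path from $i$ to $j$. The operator $\since$ is its past counterpart. We write $\Diamond\chi$ for $\top\until\chi$ and $\Box\chi$ for $\neg\Diamond\neg\chi$. The formula $\some(\chi)=\Diamond\chi\vee(\top\since\chi)$ says that $\chi$ holds somewhere in the word.

A \emph{nested-word B\"uchi automaton} (NWBA) over $\Sigma$ is a tuple $\A=\tuple{Q,Q_0,Q_f,P,P_0,P_f,\delta_c,\delta_i,\delta_r}$, where $Q$ is a set of states and $P$ a set of hierarchical symbols. A run moves from $q$ to $q'$ on an internal letter $a$ if $(q,a,q')\in\delta_i$. On a call it uses some $(q,a,q',p)\in\delta_c$ and puts the symbol $p$ on that call. On a return it uses some $(q,p,a,q')\in\delta_r$, where $p$ is the symbol on the matching call, or any element of $P_0$ if the return is unmatched. A run is \emph{accepting} if all pending calls carry symbols from $P_f$, and the run ends in $Q_f$ or, on an infinite word, visits $Q_f$ infinitely often. A word is accepted if it has an accepting run from $Q_0$. We let $|\A|=|Q|+|P|$.

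\begin{theorem}[\cite{AABEIL08}]\label{thm:nwba}
For an NWTL formula $\psi$ one can construct an NWBA $\A$ with $|\A|=2^{O(|\psi|)}$ that accepts exactly the nested words satisfying $\psi$ at their first position. The time needed is exponential in $|\psi|$ and polynomial in the size of the alphabet.
\end{theorem}

\head{Tree automata}
A $\Lambda$-labeled $D$-tree is a map $D^*\to\Lambda$. It is \emph{regular} if a finite transducer computes it. A \emph{two-way alternating parity tree automaton} (2APT) assigns to each state and label a positive Boolean formula over pairs (move, state). A move is a direction in $D$, $\stay$ or $\up$. The formula may depend on whether the node is the root. A run is accepting if on each of its infinite branches the least priority that recurs is even. Dualizing the formulas and adding one to the priorities complements acceptance from every node and state. A 2APT has \emph{weight} at most $N$ if it has at most $N$ states, priorities and directions, and its alphabet and transition table can be written with $2^N$ symbols.

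\begin{theorem}[\cite{Var98,EJ88}]\label{thm:2apt}
Given a 2APT of weight at most $N$, one can do the following in time $2^{N^{O(1)}}$: construct an equivalent one-way nondeterministic parity tree automaton, decide whether the language is empty, and, if it is not, produce a transducer for a regular tree in it.
\end{theorem}

\section{The computational model}

\noindent\textsf{Recursive components and their composition}:
We use the model of \cite{LV11}. Fix input and output alphabets $\Sigma_I$ and $\Sigma_O$, a finite set $D$ of call indices, and a finite set $K$ of return values. A \emph{component} has a finite set $S$ of states, an initial state $s_0$, a re-entry state $s_k$ for each $k\in K$, an output function $L:S\to\Sigma_O$, and a transition function
\[
\delta:S\times\Sigma_I\to S\cup\{\call_j: j\in D\}\cup\{\ret_k:k\in K\}.
\]
The elements $\call_j$ and $\ret_k$ are the call and return states of \cite{LV11}. Control never rests in them, so we list them apart from $S$. A \emph{library} $\Lib$ is a finite set of components, and $|\Lib|$ is the length of its description. After renaming and padding, we may assume that all components share $S$, $s_0$ and the states $s_k$.

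A \emph{composition} is a finite list of elements. Each consists of a component from $\Lib$ and a map that assigns to each $j\in D$ the element that answers call $j$. Unfolding these maps from the first element gives an $\Lib$-labeled $D$-tree. We call every $\Lib$-labeled $D$-tree a \emph{composition tree}. Those that come from compositions are exactly the regular ones: the elements of the composition are the states of the transducer.

\head{Computations}
A \emph{configuration} of a composition tree is a pair $(v,s)\in D^*\times S$, and $(\varepsilon,s_0)$ is initial. Let $\delta$ and $L$ belong to the component at $v$. Every input $\sigma$ defines a \emph{step} from $(v,s)$, which carries the letter $(\sigma,L(s))$:
\begin{enumerate}
\item If $\delta(s,\sigma)=s'\in S$, the step is internal and leads to $(v,s')$.
\item If $\delta(s,\sigma)=\call_j$, the step is a call and leads to $(vj,s_0)$.
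\item If $\delta(s,\sigma)=\ret_k$, the step is a return and leads to $(v',s_k)$, where $v'$ is the parent of $v$. If $v$ is the root, the system terminates.
\end{enumerate}
A \emph{computation} from a configuration is a sequence of consecutive steps that is infinite or ends in termination. We read it as a nested word. A \emph{history} is a finite sequence of steps that leads from the initial configuration to some configuration.

These definitions apply to any $\Lambda$-labeled tree in which each label names a component and possibly holds further data. The \emph{detailed letter} of a step from $(v,s)$ on input $\sigma$ is $(\ell,s,\sigma)$, where $\ell$ is the label of $v$.

\head{Branching specifications}
NWTL$^*$ extends NWTL with the rule that $\EE\psi$ is a formula whenever $\psi$ is. We write $\FA\psi$ for $\neg\EE\neg\psi$. Let $t$ be a position of a computation $\pi$.
\begin{itemize}
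\item Under the \emph{local} semantics, $\EE\psi$ holds at $(\pi,t)$ if $\psi$ holds at $(\pi',0)$ for some computation $\pi'$ from the configuration at which step $t$ of $\pi$ begins.
\item Under the \emph{memoryful} semantics, $\EE\psi$ holds at $(\pi,t)$ if $\psi$ holds at $(\pi',t)$ for some computation $\pi'$ that has the same starting configuration as $\pi$ and the same steps $0,\dots,t-1$.
\end{itemize}
Thus the truth of $\EE\psi$ depends on a configuration in the first case, and on a history in the second.

A \emph{specification} is a Boolean combination of formulas $\EE\psi$. Its \emph{depth} is the maximal nesting of quantifiers. A composition, or a composition tree, \emph{realizes} a specification if the specification holds at position $0$ of the computations from the initial configuration. The \emph{realizability problem} is to decide, given $\Lib$ and $\varphi$, whether some composition realizes $\varphi$. The \emph{synthesis problem} also asks for such a composition.

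At depth one the two semantics agree, and \cite{LV11} treats the specifications $\FA\psi$ with $\psi$ in NWTL. Already $\EE\nxt p$, for an output $p$, is equivalent to none of these. Indeed, take a system with two inputs that never outputs $p$. Each of its computations is also a computation of a system that satisfies $\EE\nxt p$, namely one that outputs $p$ only after the other first input.

\section{Branching-time synthesis algorithm}\label{sec:local}
We follow the practice, going back to \cite{EL87}, of labeling a structure with the truth values of state formulas. Here the structure is unknown, so the labels are guessed along with it, and a tree automaton has to check them.

Let $\Lambda$ be a set of labels that name components. A \emph{test} is a pair $(\A,\beta)$, where $\A$ is an NWBA over detailed letters and $\beta:\Lambda\times S\to\{0,1\}$. A tree $\lambda:D^*\to\Lambda$ \emph{passes} the test if, for every configuration $(v,s)$, we have $\beta(\lambda(v),s)=1$ exactly when $\A$ accepts some computation from $(v,s)$.

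\begin{theorem}\label{thm:tests}
Given tests $(\A_1,\beta_1),\dots,(\A_m,\beta_m)$, one can construct in polynomial time a 2APT that accepts exactly the trees passing all of them. It has $O(|S|\cdot|K|\cdot\sum_i|\A_i|^3)$ states.
\end{theorem}

We first derive the extension of the theorem of \cite{LV11}.

\begin{theorem}\label{thm:local}
Under the local semantics, realizability and synthesis for NWTL$^*$ are 2EXPTIME-complete. They can be solved in time $2^{|\Lib|^{O(1)}2^{O(|\varphi|)}}$. If some composition tree realizes $\varphi$, then so does a finite composition.
\end{theorem}
\begin{proof}
List the quantified subformulas of $\varphi$ as $\theta_i=\EE\psi_i$, for $1\le i\le m$, with inner formulas first. A label is a pair $(C,\beta)$ with $C\in\Lib$ and $\beta:S\to\{0,1\}^m$, so each configuration carries $m$ bits. Let $\psi_i^\flat$ be the NWTL formula obtained from $\psi_i$ by replacing each maximal quantified subformula $\theta_j$ by the proposition ``bit $j$ is $1$''. The $i$-th test consists of the NWBA for $\psi_i^\flat$ and the $i$-th bit.

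The formula $\psi_i^\flat$ mentions only bits $j<i$. By induction on $i$, a tree passes the first $i$ tests if and only if the first $i$ bits of every configuration are the truth values of $\theta_1,\dots,\theta_i$ there. Take the 2APT of Theorem~\ref{thm:tests}, and let it also check that the bits of the initial configuration make $\varphi$ true. It accepts exactly the correctly labeled composition trees that realize $\varphi$.

There are at most $|\Lib|\cdot2^{m|S|}$ labels, so the weight is $|\Lib|^{O(1)}2^{O(|\varphi|)}$. Theorem~\ref{thm:2apt} decides emptiness within the stated time, and yields a regular tree if there is any tree. Erasing the bits from its transducer leaves a composition. Hardness holds at depth one, by \cite{LV11} or by Theorem~\ref{thm:mem} below.
\end{proof}

We now prove Theorem~\ref{thm:tests}. The main step is a 2APT $\W$ that searches for a computation accepted by one NWBA $\A$. As in \cite{LV11}, it jumps over a matched call by guessing the result and sending a copy to verify the guess. Since the search may begin at any node, $\W$ must also follow unmatched returns up the tree.

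\head{The states of $\W$}
An \emph{exit path} is a well-matched sequence of steps followed by one return. A \emph{goal} is a triple $g=(p,k,q')\in P\times K\times Q$. A run of $\A$ on an exit path \emph{achieves} $g$ if the final return has value $k$, and the run uses $p$ on that return and ends in $q'$.

An \emph{exit state} $\tuple{s,q,g,b}$, with $b\in\{0,1\}$, looks for an exit path from $s$ and a run from $q$ that achieves $g$. If $b=1$, some step of the run must start in $Q_f$. A \emph{suffix state} $[s,q,u,b]$ looks for the rest of an accepted computation. Its bit $u$ records that a pending call has been made, and its bit $b$ records that $Q_f$ was seen in the call just jumped over.

\head{The transitions of $\W$}
Suppose that $\W$ reads a label $\ell$ whose component has transition function $\delta$. Every transition is a disjunction over the inputs $\sigma$, and we describe the disjunct for $\sigma$. Let $a=(\ell,s,\sigma)$.

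For an exit state $\tuple{s,q,g,b}$, let $b'=0$ if $q\in Q_f$, and $b'=b$ otherwise.
\begin{enumerate}
\item If $\delta(s,\sigma)=s'\in S$, take the disjunction of $(\stay,\tuple{s',q_1,g,b'})$ over $(q,a,q_1)\in\delta_i$.
\item If $\delta(s,\sigma)=\call_j$, take the disjunction of
\[
(j,\tuple{s_0,q_1,(p,k,q_2),b_1})\wedge(\stay,\tuple{s_k,q_2,g,b_2})
\]
over $(q,a,q_1,p)\in\delta_c$, $k\in K$, $q_2\in Q$, and bits with $b_1+b_2=b'$.
\item If $\delta(s,\sigma)=\ret_k$, take true if $b'=0$ and $g=(p,k,q')$ with $(q,p,a,q')\in\delta_r$. Otherwise take false.
\end{enumerate}
For a suffix state $[s,q,u,b]$ the cases are as follows.
\begin{enumerate}
\item If $\delta(s,\sigma)=s'\in S$, take the disjunction of $(\stay,[s',q_1,u,0])$ over $(q,a,q_1)\in\delta_i$.
\item If $\delta(s,\sigma)=\call_j$, choose $(q,a,q_1,p)\in\delta_c$. If $p\in P_f$, the call may be declared pending, which gives $(j,[s_0,q_1,1,0])$. It may also be declared matched, which gives, for any $k$, $q_2$ and $b_1$,
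\[
(j,\tuple{s_0,q_1,(p,k,q_2),b_1})\wedge(\stay,[s_k,q_2,u,b_1]).
\]
Take the disjunction of all these options.
\item If $\delta(s,\sigma)=\ret_k$, take false if $u=1$. If $u=0$, take the disjunction of $(\up,[s_k,q',0,0])$ over $(q,p,a,q')\in\delta_r$ with $p\in P_0$. At the root, replace each such move by the truth value of $q'\in Q_f$.
\end{enumerate}

\head{Accepting states of $\W$}
Suffix states with $q\in Q_f$ or $b=1$ have priority $0$. All other states have priority $1$.

\begin{claim}\label{clm:walk}
$\A$ accepts some computation from $(v,s)$ if and only if $\W$ accepts from node $v$ in state $[s,q,0,0]$ for some $q\in Q_0$.
\end{claim}
\begin{proof}
We first show that $\W$ accepts from an exit state exactly when the path and run that this state looks for exist. Exit states lead only to exit states, so an accepting run tree from one of them is finite. An exit path has one of three forms: an internal step followed by an exit path; a call followed by an exit path of the callee and an exit path from the re-entry state; or a single return. These are the three cases of the transition. One direction follows by induction on the length of the path, and the other by induction on the height of the run tree.

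Now take a computation with an accepting run of $\A$. It splits uniquely into internal steps, maximal segments from a call to its matching return, pending calls, and unmatched returns. No unmatched return follows a pending call. The suffix states can follow these pieces one by one, choosing $b_1=1$ whenever the callee's part of a segment has a step from $Q_f$. If the computation is finite, it ends with a return from the root into $Q_f$. If it is infinite, then infinitely many pieces have a step from $Q_f$, so priority $0$ recurs.

Conversely, the suffix states in an accepting run tree form one branch. Splice the steps chosen along it with the exit paths supplied by the side branches. This gives a computation and a run of $\A$. The bit $u$ ensures that the calls declared pending are pending, and that the returns taken by suffix states are unmatched. If the branch is finite, the run ends in $Q_f$. Otherwise priority $0$ recurs, so the run visits $Q_f$ infinitely often.
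\end{proof}

To finish the proof of Theorem~\ref{thm:tests}, build such an automaton $\W_i$ for every $\A_i$, and add a state of priority $0$ that visits all nodes. At a node labeled $\ell$, for every $i$ and $s$, it launches the disjunction of the states $[s,q,0,0]$ of $\W_i$, over initial $q$, if $\beta_i(\ell,s)=1$. Otherwise it launches the dual. \qed

\head{Hidden stack symbols}
A specification may keep data on the call stack that the composition does not see. (A related device appears in \cite{DLV17}.) We model such data by additional directions. A $(\Lambda\times\Xi)$-labeled $(D\times H)$-tree \emph{covers} a tree $\lambda:D^*\to\Lambda$ if the $\Lambda$-part of its label at $(j_1,h_1)\cdots(j_r,h_r)$ is always $\lambda(j_1\cdots j_r)$. The next lemma combines projection with the narrowing operation of Kupferman and Vardi \cite{KV99}.

\begin{lemma}\label{lem:narrow}
Given a 2APT $\W$ of weight at most $N$ on $(\Lambda\times\Xi)$-labeled $(D\times H)$-trees, one can construct in time $2^{N^{O(1)}}$ a 2APT of weight $2^{N^{O(1)}}$ that accepts exactly the trees covered by some tree that $\W$ accepts.
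\end{lemma}
\begin{proof}
Let $\mathcal N$ be the nondeterministic automaton equivalent to $\W$. The new automaton has the states and priorities of $\mathcal N$. In state $q$ on label $\ell$, it chooses $\xi\in\Xi$ and a transition $(q_{j,h})_{(j,h)\in D\times H}$ of $\mathcal N$ from $q$ on $(\ell,\xi)$. For every pair $(j,h)$ it sends a copy in state $q_{j,h}$ in direction $j$. The copies in a run are thus indexed by $(D\times H)^*$. Their choices amount to a covering tree together with a run of $\mathcal N$ on it, and the two runs have the same sequences of priorities.
\end{proof}

The lemma lets us add fixpoints to the local logic. The following automata are modeled on those of \cite{ACM06}, with formulas added as tests. An \emph{alternating nested-tree automaton} $\B$ has a set $Q$ of states with priorities, an initial state, a stack alphabet $H$, and a positive Boolean formula $\eta(q,h)$ for each $q\in Q$ and $h\in H\cup\{\bot\}$. The atoms of $\eta$ are NWTL$^*$ specifications and triples $(\sigma,q',h')\in\Sigma_I\times Q\times H$.

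A copy of $\B$ sits at a configuration, with a state $q$ and a stack that holds one symbol per open call. It must satisfy $\eta(q,h)$, where $h$ is the top symbol, or $\bot$ if there is none. A specification is evaluated at the configuration under the local semantics. A triple is satisfied by sending a copy in state $q'$ along the step with input $\sigma$. This pushes $h'$ on a call and pops on a return. No copy is needed if the step terminates the system. A composition realizes $\B$ if there is such a run from the initial configuration whose infinite branches all satisfy the parity condition.

\begin{theorem}\label{thm:nta}
Realizability and synthesis for alternating nested-tree automata are 2EXPTIME-complete.
\end{theorem}
\begin{proof}
Take the labels $\Lambda$ and the tests from the proof of Theorem~\ref{thm:local}, for all the formulas that occur in $\B$. A node of $(D\times H)^*$ is a node of $D^*$ together with a stack of $\B$. Let $\Xi=H\cup\{\bot\}$. A 2APT with $O(|H|)$ states checks that the $\Xi$-label of each node is the top of its stack. With further states $S\times Q$ it simulates $\B$, moving down on calls and up on returns, and reading the values of formulas from the bits. Its weight is polynomial in the input.

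Lemma~\ref{lem:narrow} gives a 2APT of exponential weight on $\Lambda$-labeled $D$-trees. Its intersection with the automaton for the tests accepts exactly the correctly labeled trees that realize $\B$. Now apply Theorem~\ref{thm:2apt}. For hardness, note that $\eta$ may consist of a single specification.
\end{proof}

\section{Memoryful path quantifiers}\label{sec:mem}
Throughout this section we use the memoryful semantics.

\begin{theorem}\label{thm:mem}
Under the memoryful semantics, realizability and synthesis for NWTL$^*$ are
\begin{enumerate}
\item 2EXPTIME-complete for specifications of depth one;
\item 3EXPTIME-complete for specifications of depth at most two;
\item 4EXPTIME-complete for specifications of depth at most $d$, for every $d\ge3$, and for arbitrary specifications.
\end{enumerate}
Each lower bound holds for a fixed library.
\end{theorem}

The first upper bound is contained in Theorem~\ref{thm:local}. We prove the general upper bound, then the bound for depth two, and then the lower bounds.

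\head{Recording the past}
Let $\theta_i=\EE\psi_i$ and $\psi_i^\flat$ be as before. \emph{Annotate} each position of a computation from the initial configuration with the truth values of $\theta_1,\dots,\theta_m$. Let $@$ be a new proposition, and let $\A_i$ be the NWBA for $\Diamond(@\wedge\psi_i^\flat)$. It reads only the bits $j<i$. By the semantics,
\begin{quote}
$(*)$\quad $\theta_i$ holds after a history $h$ if and only if, for some computation $h\rho$, the automaton $\A_i$ accepts the annotated word $h\rho$ with $@$ on the first position of $\rho$ and nowhere else.
\end{quote}
We summarize $h$ for $\A_i$ by the relations used to determinize nested-word automata \cite{AM09}. They play the role of the satellite automata of \cite{KV06}.

Fix $\A=\A_i$, and erase the bits $j\ge i$ from the letters. Write $h=w_0a_1w_1\cdots a_rw_r$, where the $a_j$ are the pending calls of $h$ and the $w_j$ are well matched. Let $R_j$ be the set of pairs $(e,q)$ such that $\A$ has a run on $w_j$ from $e$ to $q$. Let $I_j$ be the set of states reached from $Q_0$ on $w_0a_1\cdots w_{j-1}a_j$ by runs that put symbols from $P_f$ on $a_1,\dots,a_j$. In particular, $I_0=Q_0$. The \emph{records} of $h$ are $\gamma_0=\bot$ and $\gamma_j=(I_{j-1},R_{j-1},a_j)$. We have $I_j=I(\gamma_j)$, where $I(\bot)=Q_0$ and
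\[
I(J,R,a)=\{e' : \text{there are } e\in J,\ (e,q)\in R,\ p\in P_f \text{ with } (q,a,e',p)\in\delta_c\}.
\]
The \emph{memory} of $h$ is the stack $\gamma_0\cdots\gamma_r$ together with the relation $R=R_r$. It is updated as follows, where $\gamma$ is the top record and ``$;$'' is composition of relations.
\begin{enumerate}
\item An internal letter $a$ replaces $R$ by $R\,;\{(q,q'):(q,a,q')\in\delta_i\}$.
\item A call $a$ pushes $(I(\gamma),R,a)$ and resets $R$ to the identity.
\item A return $a'$ pops $\gamma=(J,R^-,a)$ and replaces $R$ by $R^-;T$. Here $(q_0,q')\in T$ if there are $(q_0,a,e,p)\in\delta_c$, $(e,q)\in R$ and $(q,p,a',q')\in\delta_r$.
\end{enumerate}

An automaton that starts after $h$ can recover what it needs from this memory. It reads the records one at a time, as the calls of $h$ are closed.

\begin{claim}\label{clm:resume}
There is an NWBA $\widehat\A$ with $|\widehat\A|=O(|\A|^2)$ such that the following holds for every history $h$ and continuation $\rho$. Decorate each position of $\rho$ with the top record and the relation held just before it. Then $\widehat\A$ accepts the decorated $\rho$ if and only if $\A$ accepts $h\rho$ with $@$ on the first position of $\rho$.
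\end{claim}
\begin{proof}
Besides a start state, $\widehat\A$ has states $(e,q,f)\in Q\times Q\times\{0,1\}$. Here $q$ is the current state of $\A$, and $e$ is a guess of its state just after the last call of $h$ that is still open, or of its initial state if there is none. The accepting states are those with $q\in Q_f$ and $f=1$. The hierarchical symbols are those of $\A$, with the same set $P_f$, and one new symbol. The new symbol is the only initial one and is never put on a call, so $\widehat\A$ can recognize the unmatched returns of $\rho$.

On the first letter, decorated with $\gamma$ and $R$, the automaton chooses $(e,q)\in R$ and sets $f=1$ exactly when $e\in I(\gamma)$. It then treats this letter as below, with $@$ added. On internal letters, calls and matched returns, it simulates $\A$ on $q$ and keeps $e$ and $f$. On an unmatched return $a'$ decorated with $(J,R^-,a)$, it chooses
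\[
(e',q_0)\in R^-,\qquad (q_0,a,e,p)\in\delta_c,\qquad (q,p,a',q')\in\delta_r,
\]
and moves to $(e',q',f')$, where $f'=1$ exactly when $e'\in J$. On an unmatched return $a'$ decorated with $\bot$, it chooses $(q,p,a',q')\in\delta_r$ with $p\in P_0$, and moves to $(e,q',f)$.

Suppose that $\rho$ closes the calls $a_r,\dots,a_{u+1}$ and no others of $h$. The return that closes $a_j$ is decorated with $\gamma_j$. An accepting run of $\A$ on $h\rho$ consists of three parts:
\begin{enumerate}
\item a run on $w_0a_1\cdots w_{u-1}a_u$ from $Q_0$ to some state $e$, with symbols from $P_f$ on $a_1,\dots,a_u$;
\item a run on $w_ua_{u+1}\cdots a_rw_r$ from $e$;
\item a run on $\rho$ that continues the second part, uses its symbols on the closing returns, and satisfies the acceptance condition on states and on the pending calls of $\rho$.
\end{enumerate}
The automaton $\widehat\A$ guesses the third part directly. It guesses the second part backward, one block $w_j$ at a time, and its final value of $e$ is the state in which that part begins. The first part exists exactly when this $e$ is in $I_u$, that is, when the final value of $f$ is $1$. Since $f$ changes only finitely often, the claim follows.
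\end{proof}

\head{Lifting the composition tree}
We now let the components maintain the memories of all of $\A_1,\dots,\A_m$. Let $\Rel$ be the set of tuples $\bar R=(R^1,\dots,R^m)$ of relations, and $H$ the set of tuples $\bar\gamma=(\gamma^1,\dots,\gamma^m)$ of records other than $\bot$. Both sets have doubly exponential size. We also write $\bot$ for $(\bot,\dots,\bot)$.

The new components have states $S\times\Rel$, call indices $D\times H$, and return values $K\times\Rel$. The initial state is $s_0$ paired with the identity relations, and the re-entry state for $(k,\bar R)$ is $(s_k,\bar R)$. A label is a triple $(C,\bar\gamma,\beta)$ with $C\in\Lib$, $\bar\gamma\in H\cup\{\bot\}$ and $\beta:S\times\Rel\to\{0,1\}^m$.

In state $(s,\bar R)$ on input $\sigma$, the component named by this label forms the letter $(\sigma,L(s))$ and annotates it with the bits $\beta(s,\bar R)$. It takes the step of $C$, and applies the update rules in every coordinate, using $\bar\gamma$ as the top records. On an internal step the new relations go into the state. On $\call_j$ the call index is $j$ paired with the pushed records. On $\ret_k$ the return value is $k$ paired with the new relations (or with $\bar R$, if $\bar\gamma=\bot$).

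A \emph{lift} of a composition tree $\tau$ is a $(D\times H)$-tree with such labels that covers $\tau$, and in which the $\bar\gamma$ of each node is the $H$-part of its last direction, or $\bot$ at the root. The bits are arbitrary. A lift has the same computations from the initial configuration as $\tau$, so we identify their histories. The $i$-th test on lifts consists of $\widehat\A_i$ and the $i$-th bit. The automaton finds its decoration in coordinate $i$ of the detailed letter.

The tests look circular, since the bits determine the steps of a lift, and the steps determine which bits are correct. The order of the subformulas breaks the circle.

\begin{claim}\label{clm:lift}
Every composition tree has a lift that passes all $m$ tests. In every such lift, bit $i$ of the configuration reached by a history $h$ is the truth value of $\theta_i$ after $h$.
\end{claim}
\begin{proof}
The set of configurations of a lift does not depend on its bits. Call two configurations \emph{$i$-equivalent} if they become equal when the coordinates greater than $i$ are erased from all tuples of records and relations. We choose the bits in order, so that bit $i$ is constant on each $i$-equivalence class.

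Suppose that the bits $j<i$ have been chosen in this way. They are then constant on $i$-equivalence classes as well. The update of coordinates $1,\dots,i$ uses only these coordinates and these bits. So, whatever the remaining bits are, equal inputs lead from $i$-equivalent configurations to $i$-equivalent configurations, and show the same data to $\widehat\A_i$. Hence whether $\widehat\A_i$ accepts some computation from a configuration depends only on its class, and not on the bits $j\ge i$. Let this be bit $i$. The later choices do not disturb the $i$-th test.

The second statement is proved by induction on $i$. If the bits $j<i$ are correct after all histories, then coordinate $i$ holds, after each history, the memory of its annotated word. By the $i$-th test, Claim~\ref{clm:resume} and $(*)$, bit $i$ is then correct too.
\end{proof}

Take the 2APT of Theorem~\ref{thm:tests} for these tests. Let it also check that the $\bar\gamma$-labels agree with the directions, and that the initial bits make $\varphi$ true. By Claim~\ref{clm:lift}, a tree $\tau$ realizes $\varphi$ if and only if this automaton accepts some tree that covers $\tau$. It has doubly exponentially many states and directions and triply exponentially many labels, so its weight is doubly exponential. Lemma~\ref{lem:narrow} gives a 2APT of triply exponential weight for the composition trees that realize $\varphi$. Theorem~\ref{thm:2apt} then decides realizability and yields a finite composition in fourfold exponential time.

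\head{Depth two}
At depth two we can avoid the lift, because the inner automata read no bits. Let $\theta=\EE\psi$ be an inner subformula, so that $\psi$ is in NWTL, and let $\A$ be its automaton from $(*)$.

An \emph{outcome} is a goal $(p,k,q')$ or the symbol $\infty$. For a configuration $c$ and a state $q$, the set $\Out(c,q)$ contains each goal achieved by a run from $q$ on an exit path from $c$. It contains $\infty$ if some computation from $c$ without unmatched returns has an accepting run from $q$. Define $\Out^@(c,q)$ in the same way, with $@$ on the first letter.

Each membership statement for these sets says that an NWBA of size $O(|\A|)$ accepts some computation from $c$. For a goal, this NWBA simulates $\A$ up to the first unmatched return, checks that return, and then accepts whatever follows. We may therefore store the sets for all configurations $(v,s)$ in the label of $v$, and verify them by exponentially many tests.

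Let $h=w_0a_1\cdots a_rw_r$ lead to $c$, and let $v_{j-1}$ be the node at which the call $a_j$ was made. We define sets $X_j$ of pairs (state, outcome). Intuitively, $(e,o)\in X_j$ means that $\A$ can begin $w_j$ in state $e$ and go on to accept, provided that this invocation has outcome $o$. Let
\[
X_0=Q_0\times\bigl(\{\infty\}\cup(P_0\times K\times Q_f)\bigr).
\]
Put $(e',o')$ in $X_j$ if there are $(e,q)\in R_{j-1}$ and $(q,a_j,e',p)\in\delta_c$ such that one of the following holds:
\begin{enumerate}
\item $o'=\infty$, $p\in P_f$, and $(e,\infty)\in X_{j-1}$;
\item $o'=(p,k,q')$, and $(e,o)\in X_{j-1}$ for some $o\in\Out((v_{j-1},s_k),q')$.
\end{enumerate}
Then $\theta$ holds after $h$ if and only if there are $(e,q)\in R_r$ and $o\in\Out^@(c,q)$ with $(e,o)\in X_r$. To see this, cut a continuation $\rho$ after each of its unmatched returns. The pieces are exit paths that close $a_r,a_{r-1},\dots$ in turn, followed by either a computation without unmatched returns or an exit path from the root. Unfolding the definition of $X_r$ asks exactly for runs on these pieces, on the $w_j$ and on the $a_j$, that agree on states and symbols and together form an accepting run. Now use $(*)$.

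A deterministic nested-word automaton can maintain $(X_r,R_r)$ while reading detailed letters. On a call it saves the pair and the letter $a_{r+1}$ in the hierarchical symbol, and computes $X_{r+1}$ from the current label. On a return it restores the saved set. It updates the relation by the rules above. This automaton has doubly exponential size, and its state and the current letter determine the truth value of $\theta$.

For each outermost subformula $\EE\chi$, run these automata, for all inner $\theta$, in product with the NWBA for $\chi^\flat$, and let them supply its bits. On a correctly labeled tree, the product accepts exactly those computations from the initial configuration that satisfy $\chi$. Add a bit and a test for each product, and check that the new bits of the initial configuration make $\varphi$ true. Theorem~\ref{thm:tests} gives a 2APT of doubly exponential weight, so Theorem~\ref{thm:2apt} gives a 3EXPTIME algorithm.

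\head{Lower bounds}
Fix $d\in\{1,2,3\}$ and a $(d+1)$-EXPTIME-complete language. For an input $w$, let $n$ be a suitable polynomial in $|w|$, and put $N_0=n$ and $N_{k+1}=2^{N_k}$. By \cite{CKS81}, the language is decided by an alternating one-tape machine $M$ in space $N_d$. We write its configurations as words of length $N_d$ over a fixed alphabet $\Delta$.

We may assume that all computations of $M$ halt, that halting configurations repeat forever, and that every configuration has two successors, possibly equal. In each round the existential player picks $c_\exists\in\{1,2\}$, and then the universal player picks $c_\forall\in\{1,2\}$. The machine follows the choice of the player who owns its state. The new symbol in a cell is a fixed function of $c_\exists$, $c_\forall$, and the old symbols in that cell and its neighbors. The word $w$ is accepted exactly when the existential player can avoid the rejecting state forever. In that case $c_\exists$ need only depend on the current configuration.

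We encode plays by nested counters in the manner of Stockmeyer \cite{Sto74}. A letter has a \emph{level} $k\in\{0,\dots,d+1\}$ and a \emph{content}. The content is a bit if $k<d$, a symbol of $\Delta$ if $k=d$, and a choice $c_\exists$ if $k=d+1$. A \emph{$0$-block} is a letter of level $0$. A \emph{$(k+1)$-block} is a nonempty sequence of $k$-blocks, its \emph{parts}, followed by a letter of level $k+1$. The content of a block is that of its last letter. The \emph{rank} of a part is the number of parts before it in the same block.

For $1\le k\le d$, the \emph{address} of a $k$-block is the binary number spelled by the contents of its parts, least significant bit first. A $1$-block is \emph{proper} if it has $n$ parts. For $k\ge1$, a $(k+1)$-block is proper if its parts are proper and have the addresses $0,\dots,N_k-1$ in this order. A proper $(d+1)$-block thus holds a configuration and a choice $c_\exists$.

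The library has $D=\{1,2\}$, one return value, and, for each letter, a component that always outputs that letter. An input consists of a command from $\{{\downarrow_1},{\downarrow_2},{\uparrow},\#,+,-\}$ and values for two propositions $x$ and $y$. In every state, $\downarrow_j$ makes call $j$, the command $\uparrow$ returns, and the other commands are internal. The library does not depend on $w$.

A computation that satisfies $\Box\call$ spells the letters and directions of a branch of the composition tree, with arbitrary marks $x$ and $y$. We take the direction at the last letter of a $(d+1)$-block to be $c_\forall$. On such computations $\until$ is the ordinary until. By Kamp's theorem \cite{Kam68}, every fixed first-order property of marked branches is therefore expressed by a fixed formula.

Let $\mathit{Form}$ express the following conditions.
\begin{enumerate}
\item The branch is a sequence of $(d+1)$-blocks. That is, each letter of level $k\ge1$ directly follows a letter of level $k-1$, and level $d+1$ recurs.
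\item Every $1$-block has $n$ parts.
\item For $1\le k\le d$, the first part of each $(k+1)$-block has address $0\cdots0$, and a part is the last one exactly when its address is $1\cdots1$.
\item The parts of the first $(d+1)$-block spell the initial configuration on $w$, padded with blanks, and no letter holds the rejecting state.
\end{enumerate}
Conditions 1 and 3 are fixed first-order properties. Conditions 2 and 4 have LTL formulas of polynomial size.

For a $k$-block $B$ we define a content $\mathit{next}(B)$. If $k<d$, it is the content of $B$, flipped if all earlier parts of the enclosing $(k+1)$-block have content $1$. This is the rule for binary increment. If $k=d$, it is the new symbol that the rule of $M$ gives for this cell. Let $\Bad_k$ say that $x$ and $y$ each hold at exactly one position, that these positions end $k$-blocks $B_x$ and $B_y$ lying in two consecutive $(k+1)$-blocks, with $B_x$ first, and that the content of $B_y$ is not $\mathit{next}(B_x)$. Here consecutive blocks may be separated by letters of higher level. This too is a fixed first-order property. The specification is
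\[
\varphi=\FA\Bigl(\Box\call\to\mathit{Form}\wedge\bigwedge_{k=0}^{d}\bigl(\Bad_k\to\Diamond(y\wedge\nxt\Diff_k)\bigr)\Bigr),
\]
where $\Diff_k$ is meant to say that $B_x$ and $B_y$ have different ranks.

To define $\Diff_k$, let $\lev_k$ say that the current letter has level $k$, and $\one$ that its content is $1$. Write $\oplus$ for exclusive or, and put $X=\call\wedge x$ and $Y=\call\wedge y$. The two lowest levels need no quantifier:
\begin{align*}
\Diff_0&=\textstyle\bigvee_{i=1}^n\bigl(\some(X\wedge\nxt^i\lev_1)\oplus\some(Y\wedge\nxt^i\lev_1)\bigr),\\
\Diff_1&=\textstyle\bigvee_{i=1}^n\bigl(\some(X\wedge\prv^i\one)\oplus\some(Y\wedge\prv^i\one)\bigr).
\end{align*}
At level two, a quantified path supplies an $n$-bit address through its inputs. Let
\begin{align*}
z_i&=\some(\#\wedge\nxt^i{+}),\\
\mathit{in}_k(Z)&=\lev_{k-1}\wedge\bigl((\neg\lev_k)\until Z\bigr),\\
\mathit{bit}(Z)&=\textstyle\some\bigl(\mathit{in}_2(Z)\wedge\one\wedge\bigwedge_{i=1}^n(\prv^i\one\leftrightarrow z_i)\bigr),\\
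\mathit{Neq}(Z,Z')&=\EE\bigl(\Box(\neg\call\wedge\neg\ret)\wedge(\mathit{bit}(Z)\oplus\mathit{bit}(Z'))\bigr),
\end{align*}
and put $\Diff_2=\mathit{Neq}(X,Y)$. At level three we must select parts of $B_x$ and $B_y$, which already lie in the past. We do so by returning through them: a mark on a return is visible at the matching call. Let $X'=\nxt_\mu x$ and $Y'=\nxt_\mu y$, and put
\begin{align*}
\mathit{pick}(Z',Z)={}&\some(Z'\wedge\mathit{in}_3(Z))\wedge\neg\some(Z'\wedge\nxt\Diamond Z'),\\
\Diff_3={}&\EE\Bigl(\Box(\neg\call\wedge\neg\#)\wedge\Diamond\bigl(\Box\neg\ret\wedge\mathit{pick}(X',X)\wedge\mathit{pick}(Y',Y)\\
&\qquad\wedge(\some(X'\wedge\one)\oplus\some(Y'\wedge\one))\wedge\neg\mathit{Neq}(X',Y')\bigr)\Bigr).
\end{align*}
The specification $\varphi$ has polynomial size and depth $d$.

\begin{claim}\label{clm:diff}
Let $k\le d$, and consider a branch that satisfies condition 1 and whose $(k+1)$-blocks are all proper. Suppose that $x$ and $y$ each mark one position, ending $k$-blocks $B_x$ and $B_y$, with $B_x$ first. Then $\Diff_k$ holds at the position after $y$ if and only if $B_x$ and $B_y$ have different ranks.
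\end{claim}
\begin{proof}
For $k=0$, exactly one of the $n$ letters after a $0$-block has level $1$, and its distance determines the rank. For $k\ge1$ the rank equals the address. This settles $k=1$, since $\Diff_1$ compares the $n$ address bits.

Let $t$ be the position after $y$. Every path that satisfies the first conjunct of one of the quantified formulas consists of $t$ calls followed by steps that are not calls. So $X$ and $Y$ hold on it at the two original positions only. No return occurs before $t$, so summary paths between calls skip nothing. Hence, if $Z$ holds only at the last letter of a $k$-block among these calls, then $\mathit{in}_k(Z)$ holds exactly at the last letters of the parts of that block.

Consider $\mathit{Neq}(Z,Z')$ after a history without $\#$. Suppose that, on all continuations without calls and returns, $Z$ and $Z'$ mark two fixed proper $2$-blocks among the calls. Each such continuation defines a vector $(z_1,\dots,z_n)$, and every vector is obtained from one $\#$ followed by suitable commands $+$ and $-$. Exactly one part of each marked block has the address given by this vector, and $\mathit{bit}$ reads its content. So $\mathit{Neq}(Z,Z')$ holds exactly when the two blocks have different addresses. This settles $k=2$.

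For $k=3$, take a path that witnesses $\Diff_3$, and the position that witnesses its $\Diamond$. All returns of the path precede this position, and it has no $\#$. Thus $X'$ and $Y'$ keep their values on the continuations that matter to $\mathit{Neq}$. By $\mathit{pick}$, they mark one part of $B_x$ and one part of $B_y$. The last two conjuncts say that these parts have different contents and the same address. Hence $B_x$ and $B_y$ have different addresses.

Conversely, if the addresses differ, then two such parts exist. Make $t$ returns, marking with $x$ and $y$ the two that match the last letters of these parts. Then stay at the root forever with the command $-$. This path witnesses $\Diff_3$.
\end{proof}

Suppose that a composition tree realizes $\varphi$, and fix a branch. Its $1$-blocks are proper by condition 2. Assume that its $(k+1)$-blocks are proper. Every placement of $x$ and $y$ gives a computation. So, by Claim~\ref{clm:diff}, parts of equal rank in consecutive $(k+1)$-blocks obey $\mathit{next}$. If $k<d$, this means that the addresses of consecutive $(k+1)$-blocks increase by one modulo $N_{k+1}$. By condition 3, the $(k+2)$-blocks are then proper. For $k=d$ it means that consecutive configurations follow the rule of $M$.

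Thus every branch encodes a play from the initial configuration that never rejects. The existential player wins by following the tree: take direction $1$ inside each $(d+1)$-block, play the content of its last letter, and go on in the direction chosen by the opponent.

Conversely, suppose that $M$ accepts $w$. Build the tree whose branches encode, with proper blocks, the plays of a winning strategy that depends only on the current configuration. The two subtrees of a node are equal unless the node ends a $(d+1)$-block. Each subtree is determined by a configuration and an offset in its block, so the tree is regular. Every branch satisfies $\mathit{Form}$, and $\Bad_k$ can hold only for parts of different ranks. By Claim~\ref{clm:diff}, the corresponding composition realizes $\varphi$. This completes the proof of Theorem~\ref{thm:mem}. \qed

\section{Discussion}
We have shown that path quantifiers can be added to NWTL without raising the complexity of synthesis from recursive libraries, as long as they forget the past. Keeping the past costs exactly two more exponentials. The second of them is reached by returning through the history. The reduction for depth two, in contrast, makes no use of returns.

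The reduction also shows that large compositions can be unavoidable. Let $M$ be a deterministic machine that runs a binary counter, and so passes through a $(d+1)$-fold exponential number of configurations before accepting. Distinct configurations start distinct subtrees, and the tree of a composition with $r$ elements has at most $r$ distinct subtrees. Hence, for $d\le3$, there are realizable memoryful specifications of depth $d$ and size polynomial in $n$ that need compositions of size $(d+1)$-fold exponential in $n$.

The variant of \cite{LV11} that asks for a bounded call stack needs no separate algorithm. It suffices to add the conjunct $\FA\Diamond\Box(\call\to\nxt_\mu\top)$. A bounded stack clearly satisfies it. If the stack is unbounded, then by K\"onig's lemma there is a branch of reachable nodes. Every call enters its callee at $s_0$, so the paths from each of these nodes to the next can be concatenated. The result is a computation with infinitely many pending calls.

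One question that we leave open is the complexity in terms of the library alone. For a fixed formula, Theorem~\ref{thm:local} gives an exponential bound, while our algorithm for arbitrary memoryful specifications is doubly exponential in the library. We have not determined whether this second exponential is needed.

\end{document}
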